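# Linear Incentive Coordination of Three or More Subproblems: The Exact Dimension-Free Convergence Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In incentive coordination, a long horizon convex optimal control problem is split along the time axis, and each subproblem receives an initial state and a terminal incentive. We determine the best worst-case rate of such schemes for three or more subproblems whose costs have Hessians between $I$ and $\kappa I$, with no restriction on the state dimension. With linear incentives, the smallest relative error in states and incentives that can be guaranteed after $N$ iterations is exactly $\rho^N$ in a weighted Euclidean norm, where $\rho=(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$. The lower bound covers randomized coordinators that receive derivatives of all orders. A parallel first-order algorithm attains it. The iteration count is thus proportional to $\kappa$, whereas $\sqrt\kappa$ suffices for coordination by targets alone or by multipliers alone. For large $\kappa$ and convex incentives of curvature at most $\beta\le\kappa/10$, the count is $\kappa/\sqrt{1+\beta}$ up to logarithmic factors.**

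## I. Introduction

A long horizon problem that has been cut into short ones can be coordinated in several ways. Target coordination [1] prescribes the states at both ends of each piece. The Lagrange multiplier method puts prices on both ends. The incentive coordination of Chang, Jin, Luh, and Miao [2] prescribes the initial state and prices the terminal state, as does the mixed coordination method of [3].

It is proved in [2] that linear incentives suffice for strictly convex problems, and a parallel gradient algorithm is proposed there. The efficiency of the approach, and its comparison with the multiplier method, are left for later work. We settle the worst-case comparison for smooth strongly convex costs in unrestricted dimension. Targets and multipliers both admit Nesterov's acceleration. With three or more subproblems, linear incentives do not, whatever the high level does with its information. We find their optimal error exactly for every number of iterations. We also determine, up to logarithms, how much is gained by convex nonlinear incentives of bounded curvature.

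Exact complexities are known for strongly convex minimization with gradients [4] and for fixed-point problems [5]. The closest lower bounds concern saddle-point problems [6], [7], since the high level solves such a problem in the states and incentives. Those bounds range over all saddle functions with given constants. These need not come from a well-conditioned, jointly convex cost, and so the bounds do not decide our question. Lower bounds for linear minimization oracles, such as [8], concern a constraint set and a different oracle. Our hard problems are unconstrained, and both their primal and their dual forms can be accelerated.

Several tools are borrowed. The change of variables below is a version of the Cayley transform used in operator splitting [9]. Hiding a chain of coordinates by flat regions and a random rotation is the technique of [10], [11]. The outer loop for quadratic incentives is an accelerated proximal point method [12], [13]. The new ingredient is a chain that arises from jointly convex subproblem costs and makes the contraction estimate of the algorithm an equality.

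Section II defines the problem class and the coordinator. Section III states the two theorems and proves the lower bounds. Section IV gives the matching algorithms, and Section V discusses the scope of the results.

## II. Problem Statement

As in [2], consider

$$(P):\quad \min\ g_{MT}(x_{MT})+\sum_{i=0}^{MT-1}g_i(x_i,u_i),\qquad x_{i+1}=A_ix_i+B_iu_i,$$

with $x_0\in R^n$ given and with strictly convex, coercive, $C^2$ stage costs. Divide the horizon into $M$ pieces of length $T$ and put $z_j=x_{jT}$. Let $f_j$ be the optimal cost of piece $j$ for given end states, the final state $x_{MT}$ being free. Then $(P)$ reduces to minimizing

$$F(z)=f_1(z_1)+\sum_{j=2}^{M-1}f_j(z_{j-1},z_j)+f_M(z_{M-1}).\tag{2.1}$$

For $\kappa>1$, let $\mathcal C(\kappa,M)$ consist of the problems, in all dimensions $n$, for which each $f_j$ is finite, is $C^2$, and satisfies

$$I\preceq\nabla^2f_j\preceq\kappa I.\tag{2.2}$$

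Every family satisfying (2.2) occurs for every $T$. In the first stage of piece $j$, use the dynamics $x_{i+1}=u_i$ and the cost $f_j(x,u)-(T-1)|u|^2/(4T)$. In its other stages, use $x_{i+1}=x_i$ and the cost $|u|^2+|x|^2/(4T)$. For the two end pieces, read $f_j(x,u)$ as $|x|^2+f_1(u)$ and $f_M(x)+|u|^2$, respectively, and take $x_0=0$ and $g_{MT}=|x|^2$. It is therefore enough to construct the $f_j$.

In one *iteration*, the high level chooses states $\xi_j$ and convex incentives $I_j$ with $\beta$-Lipschitz gradients, $j=1,\dots,M-1$. Subproblem $j<M$ computes

$$y_j=\arg\min_y\ f_j(\xi_{j-1},y)+I_j(y),\tag{2.3}$$

where the first argument is absent for $j=1$. It reports $y_j$, together with the value and all existing derivatives of $f_j$ at $(\xi_{j-1},y_j)$. Subproblem $M$ reports the value and derivatives of $f_M$ at $\xi_{M-1}$. The case $\beta=0$ is that of linear incentives $I_j(y)=p_j^Ty$.

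Let $z^*$ minimize $F$. The optimal incentive $p_j^*$ is the gradient of $f_{j+1}$ with respect to $z_j$ at $z^*$. A *coordinator* is any measurable, possibly randomized, rule that knows $n,M,\kappa$, performs $N$ iterations adaptively, and outputs an estimate $(\hat z,\hat p)$. Its memory and computation are unlimited. The parallel algorithm of [2] fits this model, because the sensitivities in [2, (4.5)] are determined by first and second derivatives of the $f_j$.

Put $\|(z,p)\|^2=|z|^2+|p|^2/\kappa$, and define

$$E_N(\beta)=\inf_{\text{coordinators}}\ \sup_{\mathcal C(\kappa,M)}\ \frac{\mathbb E\,\|(\hat z-z^*,\hat p-p^*)\|}{\|(z^*,p^*)\|},\tag{2.4}$$

omitting problems with $(z^*,p^*)=0$.

## III. Limits of Incentive Coordination

*Theorem 1:* Let $M\ge3$, $\kappa>1$, and $N\ge0$. Then

$$E_N(0)=\rho^N,\qquad \rho=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}.\tag{3.1}$$

More precisely, the following hold.

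a) Algorithm (4.3), started at zero, has relative error at most $\rho^N$ on every problem in $\mathcal C(\kappa,M)$.

b) For every coordinator using linear incentives and every $\epsilon\in(0,1)$, there is a problem in $\mathcal C(\kappa,M)$, with $C^\infty$ costs and nonzero $z^*$ and $p^*$, such that with probability at least $1-\epsilon$,

$$|\hat z-z^*|\ge(1-\epsilon)\rho^N|z^*|\quad\text{and}\quad|\hat p-p^*|\ge(1-\epsilon)\rho^N|p^*|.$$

*Theorem 2:* There are absolute constants $\kappa_0,C_1,C_2>0$ with the following property. Let $M\ge3$, $\kappa\ge\kappa_0$, $0<\beta\le\kappa/10$, and $0<\epsilon<1$. Then the least $N$ with $E_N(\beta)\le\epsilon$ satisfies

$$\frac{C_1\,\kappa}{\sqrt{1+\beta}\,\ln\kappa}\ln\frac1\epsilon\ \le\ N\ \le\ \frac{C_2\,\kappa\ln(2+\beta)}{\sqrt{1+\beta}}\ln\frac{2+\beta}{\epsilon}.\tag{3.2}$$

*Proof of Theorems 1 and 2:* The lower bounds are Lemmas 4 and 5, and the upper bounds are Lemmas 6 and 7. For the lower bounds it suffices to treat $M=3$. For larger $M$, add $|z_3|^2/2$ to $f_3$ and let every later cost be $|\cdot|^2/2$. The added variables have optimal value zero and give no information. ∎

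We begin with a change of variables. For $K>1$ and $\lambda\ge0$, set

$$r=\frac{K-1}2,\quad c=\frac{K+1}2,\quad c_\lambda=c+\lambda,\quad \sigma=\sqrt{c_\lambda^2-r^2}=\sqrt{(1+\lambda)(K+\lambda)}.$$

Given a cost $f(x,y)$ and an *input* $v=(x,s)$, let $y$ minimize $f(x,y)+\lambda|y|^2/2-\sigma s^Ty$, and let $g=\nabla_xf(x,y)$. Define the *output* $w=(w^x,w^s)$ by

$$rw^x=g-cx,\qquad rw^s=c_\lambda s-\sigma y.\tag{3.3}$$

The first subproblem has only the $s$ components, and the last has only the $x$ components.

*Lemma 1:* a) If $I\preceq\nabla^2f\preceq KI$, then the map $v\mapsto w$ is nonexpansive.

b) If $\psi$ is $C^\infty$ and $\|\nabla^2\psi\|\le1$, there is a $C^\infty$ cost $f$ with $I\preceq\nabla^2f\preceq KI$ and output $w=\nabla\psi(v)$. The value and derivatives of $f$ at $(x,y)$ are determined by $\psi$ in any neighborhood of $v$.

*Proof:* We have $\nabla f=(g,\sigma s-\lambda y)$. Let $\Delta$ denote the difference between the values for two inputs. Expanding and using $\sigma^2=c_\lambda^2-r^2$ gives

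$$r^2\big(|\Delta v|^2-|\Delta w|^2\big)=r^2|\Delta(x,y)|^2-|\Delta\nabla f-c\,\Delta(x,y)|^2.\tag{3.4}$$

The right side is always nonnegative if and only if $\|\nabla^2f-cI\|\le r$. This proves a).

For b), define

$$f(x,y)=\max_s\Big\{\frac c2|x|^2-\frac{c_\lambda}2|s|^2+r\psi(x,s)+\sigma s^Ty\Big\}-\frac\lambda2|y|^2.$$

Since $c_\lambda>r$, the maximand is strongly concave in $s$. Its stationarity condition $\sigma y=c_\lambda s-r\nabla_s\psi$ thus defines a smooth diffeomorphism $(x,s)\mapsto(x,y)$. This gives smoothness and the assertion about neighborhoods. Moreover, $\nabla f=(cx+r\nabla_x\psi,\ \sigma s-\lambda y)$. Hence (3.3) holds with $w=\nabla\psi$, and (3.4) gives the Hessian bounds. ∎

We next build functions $\psi$, called *chains*. Let $U_1,\dots,U_d$ be $n\times\nu$ matrices, with $\nu=1$ or $2$, whose columns together are orthonormal. The component of an input at *site* $i$ is $v_{(i)}=(U_i^Tx,U_i^Ts)$, with one entry omitted for an end subproblem.

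A chain is specified by orthonormal vectors $e,e'$ in the space of site components and by numbers $\gamma,\theta\in(0,1)$, $\tau\in(0,1]$, and $m_0>0$. Write

$$a_i=e^Tv_{(i)},\qquad b_i=e'^Tv_{(i)},\qquad m_i=m_0\theta^i,\qquad\omega=(1-\gamma)\tau/4.$$

Choose an even $C^\infty$ function $\Phi$ such that

$$\Phi=0\text{ on }[-\omega,\omega],\quad\Phi'(t)=\gamma t\text{ on }[\tau,2],\quad|\Phi'|\le3,\quad0\le\Phi''\le\frac{1+\gamma}2.$$

This is possible because $\gamma\tau<(\tau-\omega)(1+\gamma)/2$. Define the links $\ell_0=\gamma m_0b_1$ and

$$\ell_i=\frac{m_i^2}2\left[\Phi\Big(\frac{a_i+b_{i+1}}{m_i}\Big)-\Phi\Big(\frac{a_i-b_{i+1}}{m_i}\Big)\right],\qquad1\le i<d.\tag{3.5}$$

Let $\chi(v)=\chi_0(|v|/\Lambda)$, where $\chi_0$ is a fixed smooth nonincreasing function that equals 1 on $[0,1]$, vanishes on $[2,\infty)$, and has $|\chi_0'|\le2$. Put

$$\psi^t=\chi\sum_{i<t}\ell_i\quad(0\le t\le d),\qquad\psi=\psi^d.$$

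The truncation $\psi^t$ involves only $U_1,\dots,U_t$.

*Lemma 2:* The following hold for all sufficiently large $\Lambda$, independently of $n$.

a) $\|\nabla^2\psi^t\|\le1$ for every $t$.

b) $|\nabla(\chi\ell_i)|\le15m_i$ for $i\ge0$, and $|\nabla(\chi\ell_i)|\le3(|a_i|+|b_{i+1}|)$ for $i\ge1$.

c) Let $|\bar b|\le1-\tau$, and let $\bar v$ lie in the span of the sites, with $\bar v_{(i)}=m_i(e+\bar be')$. Then $\nabla\psi(\bar v)$ lies in that span and has components

$$\gamma m_i\big(\theta\bar b\,e+\theta^{-1}e'\big),\tag{3.6}$$

except that the term in $e$ is missing at $i=d$.

*Proof:* The coordinates $(a_i\pm b_{i+1})/\sqrt2$ are orthonormal. In them, the Hessian of a sum of links is diagonal, with entries at most $(1+\gamma)/2$ in absolute value. Also $\ell_i(0)=0$ and $|\nabla\ell_i|\le3m_i$. The terms of $\nabla^2\psi^t$ that contain derivatives of $\chi$ are therefore $O(\sum_im_i/\Lambda)$, which proves a).

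On the support of $\chi$ we have $|v|\le2\Lambda$ and $|\nabla\chi|\le2/\Lambda$. The first bound in b) follows from $|\ell_i|\le3m_i|v|$. The second follows from $|\nabla\ell_i|\le|(a_i,b_{i+1})|$ and $|\ell_i|\le|(a_i,b_{i+1})|^2/2$.

For c), take $\Lambda>|\bar v|$. The arguments of $\Phi$ are $1\pm\theta\bar b\in[\tau,2]$. Hence $\partial\ell_i/\partial a_i=\gamma b_{i+1}$ and $\partial\ell_i/\partial b_{i+1}=\gamma m_i$, which gives (3.6). ∎

The next lemma bounds the number of sites that one iteration can reveal.

*Lemma 3:* Consider either of the following situations.

i) The incentives are linear, and the three costs come from chains by Lemma 1 with $K=\kappa$ and $\lambda=0$. Put $k=1$.

ii) The incentives have $\beta$-Lipschitz gradients, and $f_1,f_3$ do not depend on the $U_i$. Moreover, $f_2=f+\lambda|y|^2/2$, where $f$ comes from a chain with $\lambda=5\beta$, $K=\kappa-\lambda$, $m_0=1$, and $\theta\ge3/4$. Put $k=\lceil\log_{3/2}(8/\omega)\rceil$.

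Fix $d>kN$ and the chain data, and draw $(U_1,\dots,U_d)$ uniformly. Let $\bar z$ be a vector in the span of the sites with fixed components $\bar z_{(i)}$. For every $\epsilon>0$, with probability tending to 1 as $n\to\infty$,

$$|\hat z-\bar z|\ge\Big(\sum_{i>kN}|\bar z_{(i)}|^2\Big)^{1/2}-\epsilon.\tag{3.7}$$

The same statement holds for $\hat p$.

*Proof:* Consider a fictitious run in which iteration $h$ is answered using the truncations $\psi^{kh}$. Call a vector *$t$-determined* if it depends only on $U_1,\dots,U_t$ and the coordinator's random choices.

Given these data, each column of a later $U_i$ is uniform on the unit sphere of a space of dimension at least $n-2d$. Its inner product with a $t$-determined vector $u$ has second moment at most $|u|^2/(n-2d)$. Fix $\delta>0$ smaller than every $\omega m_i/10$, $i\le d$. The number of vectors considered below is independent of $n$, and so are the bounds imposed on their norms. By Chebyshev's inequality, we may assume that each such $t$-determined vector satisfying its norm bound has components of norm at most $\delta$ at all sites $i>t$.

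We show that, in iteration $h$, the functions $\psi$ and $\psi^{kh}$ agree near the input.

In case i), the input $v=(\xi_{j-1},-p_j/\sigma)$ is $(h-1)$-determined. If $|v|>2\Lambda$, both functions vanish near $v$. Otherwise $|a_i|+|b_{i+1}|\le2\delta<\omega m_i$ for $i\ge h$, so these links vanish near $v$.

In case ii), put $t_0=k(h-1)$. For $t_0\le t\le t_0+k$, let $v^t=(\xi_1,s^t)$ be the input corresponding to the solution of subproblem 2 when $\psi^t$ is used. It is $t$-determined, and it is the unique solution of

$$\sigma s=-\nabla I_2(y),\qquad\sigma y=c_\lambda s-r\nabla_s\psi^t(\xi_1,s).\tag{3.8}$$

If some $|v^t|>2\Lambda$, this input solves (3.8) for every truncation, and all truncations vanish near it. Suppose then that all $|v^t|\le2\Lambda$.

Here $c_\lambda+r=\kappa$, $r\le\kappa/2$, and $\sigma^2=(1+5\beta)\kappa$. Subtracting (3.8) for $t$ and $t+1$ gives

$$(1+5\beta)\kappa\,|s^{t+1}-s^t|\le\beta\kappa\Big(|s^{t+1}-s^t|+\tfrac12|\nabla(\chi\ell_t)(v^t)|\Big).$$

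Hence $|v^{t+1}-v^t|\le|\nabla(\chi\ell_t)(v^t)|/8$. Write $\alpha_t=|a_t(v^t)|$. Since $|a_{t+1}(v^t)|$ and $|b_{t+1}(v^t)|$ are at most $\delta$, Lemma 2b) yields

$$\alpha_{t_0+1}\le2\theta^{t_0}+\delta,\qquad\alpha_{t+1}\le\tfrac12\alpha_t+2\delta\quad(t>t_0).$$

By $\theta\ge3/4$ and the choice of $k$,

$$\alpha_{kh}\le2^{2-k}\theta^{t_0}+4\delta\le\tfrac12\omega\theta^{kh}+4\delta.$$

All components of $v^{kh}$ at later sites are at most $\delta$. Thus every link $\ell_i$ with $i\ge kh$ vanishes near $v^{kh}$.

In both cases, Lemma 1b) and uniqueness of the subproblem solutions show that the fictitious answers are the true ones. By induction, the two runs coincide.

The fictitious output is $kN$-determined. If $|\hat z|>2|\bar z|$, then (3.7) is immediate. Otherwise, its components at sites beyond $kN$ are at most $\delta$, and (3.7) follows on taking $\delta\le\epsilon/\sqrt d$. The argument for $\hat p$ is identical. ∎

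It remains to choose chains whose optimal solutions decay slowly from site to site.

*Lemma 4:* Theorem 1b) holds.

*Proof:* Take $K=\kappa$, $\lambda=0$, and $\nu=2$. Put $\Omega=\sqrt{c^2+\sigma^2}$, so that $\sigma=\sqrt\kappa$ and $\rho=r/\Omega$. The inputs of the three subproblems are $s_1$, $(\xi_1,s_2)$, and $\xi_2$, where $p_j=-\sigma s_j$. Their outputs are $w_1^s$, $(w_1^x,w_2^s)$, and $w_2^x$.

Let $g_j$ be the gradient of $f_{j+1}$ with respect to its initial state. The pair $(\xi,p)$ is optimal exactly when $y_j=\xi_j$ and $g_j=p_j$ for $j=1,2$. By (3.3), these conditions read

$$rw_j^x=-c\,\xi_j-\sigma s_j,\qquad rw_j^s=c\,s_j-\sigma\xi_j.\tag{3.9}$$

The following vectors in $R^2$ satisfy (3.9):

$$\begin{aligned}
\bar s_1&=(\sigma,0), & r\bar w_1^s&=\Omega\,(0,-\sigma),\\
\bar\xi_1&=(c,\Omega), & r\bar w_1^x&=-\Omega\,(\Omega,c),\\
\bar s_2&=-(c,\Omega), & r\bar w_2^s&=-\Omega\,(\Omega,c),\\
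\bar\xi_2&=(\sigma,0), & r\bar w_2^x&=\Omega\,(0,\sigma).
\end{aligned}\tag{3.10}$$

For each subproblem, the output in (3.10) is orthogonal to the input and is $1/\rho$ times as long. For the middle subproblem, orthogonality holds because the contributions of the second and third lines cancel.

Fix $\gamma\in(0,1)$, and put $\theta=\gamma\rho$ and $\tau=1$. For each subproblem, let $m_0$ be the length of its input in (3.10), and let $e$ and $e'$ be the directions of its input and output. Use the same $U_i$ in the three chains.

Consider the point whose site $i$ carries $\theta^i$ times the inputs (3.10). By Lemma 2c) with $\bar b=0$, each output has component $m_ie'/\rho$ at site $i$. This is $\theta^i$ times the output in (3.10). Thus (3.9) holds, and

$$z_j^*=\sum_{i=1}^d\theta^iU_i\bar\xi_j,\qquad p_j^*=-\sigma\sum_{i=1}^d\theta^iU_i\bar s_j.$$

For both $z^*$ and $p^*$, the ratio of the norm beyond site $N$ to the whole norm tends to $(\gamma\rho)^N$ as $d\to\infty$. Choose $\gamma$ close to 1, then $d$ large, and apply Lemma 3i) with $n$ large. The asserted inequalities then hold with probability at least $1-\epsilon$ over the $U_i$ and the coordinator. By averaging, they hold with this probability for some fixed choice of the $U_i$. ∎

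*Lemma 5:* The lower bound in Theorem 2 holds.

*Proof:* Take $\lambda=5\beta$, $K=\kappa-\lambda\ge\kappa/2$, and $\nu=1$. Let $f_1=|z_1|^2/2$ and $f_3=\kappa|z_2|^2/2$, and let $f_2$ be as in Lemma 3ii). All three costs satisfy (2.2).

In terms of the input $v=(x,s)$ of subproblem 2, optimality means $g=-x$ and $\sigma s=-\kappa y$. Since $\sigma^2=(1+\lambda)\kappa$, (3.3) turns this into

$$\nabla\psi(v)=(-Ax,Bs),\qquad A=1+\frac2r,\quad B=1+\frac{2(1+\lambda)}r.\tag{3.11}$$

At the solution, $z^*=(x,-\sigma s/\kappa)$ and $p^*=(-x,-\sigma s)$.

Set $\gamma=1/A$, $A'=A/\gamma$, $B'=B/\gamma$, $S=(A'+B')/2$, and $D=(B'-A')/2$. Define $\theta\in(0,1)$, $\bar b$, and $\tau$ by

$$\theta+\frac1\theta=2+\frac{(A'-1)(B'-1)}S,\qquad\bar b=-\frac D{S-\theta},\qquad\tau=\frac{A'-1}{B'}.\tag{3.12}$$

The first equation is equivalent to $(S-\theta)(S-1/\theta)=D^2$. Consequently,

$$D+S\bar b=\theta\bar b,\qquad S+D\bar b=\frac1\theta,\qquad1-|\bar b|=\frac{A'-\theta}{S-\theta}\ge\tau.\tag{3.13}$$

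Use the chain with $e=(1,1)/\sqrt2$, $e'=(-1,1)/\sqrt2$, and $m_0=1$. The map $(x,s)\mapsto(-Ax,Bs)$ takes $e+\bar be'$ to

$$\gamma\big[(D+S\bar b)e+(S+D\bar b)e'\big].$$

By (3.6) and (3.13), the point $\bar v$ of Lemma 2c) satisfies (3.11), apart from a residual of norm at most $\theta^d$ at the last site. Since $\nabla\psi$ is nonexpansive and $B\ge A>1$, the true solution lies within $\theta^d/(A-1)$ of $\bar v$. Up to errors that vanish as $d\to\infty$, both $z^*$ and $p^*$ therefore have site components equal to $\theta^i$ times fixed nonzero vectors.

We have $A'-1=\Theta(1/\kappa)$ and $B'-1=O((1+\beta)/\kappa)$. Since $\theta+1/\theta-2\ge(\ln\theta)^2$, (3.12) gives

$$\ln(1/\theta)=O\big(\sqrt{1+\beta}/\kappa\big).$$

In particular, $\theta\ge3/4$ for large $\kappa$. Also $\omega=\Theta(\kappa^{-2})$, so $k=O(\ln\kappa)$. Apply Lemma 3ii), average over the $U_i$, and let $d\to\infty$. This gives $E_N(\beta)\ge\theta^{kN}$, and the lower bound follows. ∎

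## IV. A Parallel Algorithm

We now take $K=\kappa$, keep $\lambda\ge0$ as a parameter, and use the incentives

$$I_j(y)=\frac\lambda2|y|^2-\sigma s_j^Ty.$$

Collect all inputs in $v=(\xi,s)$ and all outputs in $w(v)=(w^x,w^s)$, indexed by the interfaces $j=1,\dots,M-1$. One iteration evaluates $w(v)$. For a given center $\zeta$, the high level updates

$$v^+=\Gamma^{-1}\big[r\,w(v)-(2\lambda\zeta,0)\big],\qquad\Gamma=\begin{bmatrix}-c_\lambda I&-\sigma I\\-\sigma I&c_\lambda I\end{bmatrix}.\tag{4.1}$$

Let $z(\zeta)$ minimize $F(z)+\lambda|z-\zeta|^2$, and let $h_j(\zeta)$ be the gradient of $f_j$ with respect to $z_j$ at that point. Define

$$v(\zeta)=\Big(z(\zeta),\ \frac{h(\zeta)+\lambda z(\zeta)}\sigma\Big).$$

*Lemma 6:* For every problem in $\mathcal C(\kappa,M)$,

$$|v^+-v(\zeta)|\le\rho_\lambda|v-v(\zeta)|,\qquad\rho_\lambda=\Big(1+\frac{8(1+\lambda)(\kappa+\lambda)}{(\kappa-1)^2}\Big)^{-1/2}.\tag{4.2}$$

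In particular, Theorem 1a) holds.

*Proof:* At the input $v(\zeta)$, we have $y=\xi$ and $g+h+2\lambda(\xi-\zeta)=0$. By (3.3), it follows that $rw=\Gamma v+(2\lambda\zeta,0)$, so $v(\zeta)$ is a fixed point of (4.1).

Each input component belongs to exactly one subproblem. Lemma 1a) therefore shows that $w$ is nonexpansive. The matrix $\Gamma$ is symmetric and $\Gamma^2=(r^2+2\sigma^2)I$. Thus (4.1) contracts by the factor $r/\sqrt{r^2+2\sigma^2}=\rho_\lambda$.

For $\lambda=0$, we have $\rho_0=\rho$, $p=-\sqrt\kappa\,s$, and $|v-v(\zeta)|=\|(\xi-z^*,p-p^*)\|$. ∎

For linear incentives, with $c=(\kappa+1)/2$, the update (4.1) is

$$\begin{aligned}
\xi_j^+&=\xi_j-\frac{c\,(g_j-p_j)+\kappa\,(\xi_j-y_j)}{c^2+\kappa},\\
p_j^+&=p_j+\kappa\,\frac{(g_j-p_j)-c\,(\xi_j-y_j)}{c^2+\kappa}.
\end{aligned}\tag{4.3}$$

Interface $j$ needs only the terminal state $y_j$ of the subproblem before it and the initial-state gradient $g_j$ of the subproblem after it. No sensitivity matrices or past iterates are used.

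For quadratic incentives, we move the center by Nesterov's method. We use its standard potential inequality [14, Ch. 4]. Let $\varphi$ be $L$-smooth and $\mu$-strongly convex with minimizer $z^*$, and put $\alpha=\sqrt{\mu/L}$. For arbitrary $z$ and $u$, the step

$$\zeta=\frac{z+\alpha u}{1+\alpha},\qquad z^+=\zeta-\frac{\nabla\varphi(\zeta)}L,\qquad u^+=z+\frac{z^+-z}\alpha\tag{4.4}$$

multiplies $V^2=\frac2\mu\big(\varphi(z)-\varphi(z^*)\big)+|u-z^*|^2$ by at most $1-\alpha$.

*Lemma 7:* The upper bound in Theorem 2 holds.

*Proof:* Take $\lambda=\beta$ and $\varphi(\zeta)=\min_z\{F(z)+\beta|z-\zeta|^2\}$. Since $F$ is 2-strongly convex, we may take $L=2\beta$ and $\mu=2\beta/(1+\beta)$. Then $\alpha=(1+\beta)^{-1/2}$, and the exact step in (4.4) is $z^+=z(\zeta)$.

We first bound the dependence of $v(\zeta)$ on $\zeta$. The proximal map satisfies $|\Delta z|\le|\Delta\zeta|$. Cocoercivity of the gradients $\nabla f_j$ gives

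$$|\Delta h|^2\le\kappa\,\Delta z^T\Delta\nabla F=2\kappa\beta\,\Delta z^T(\Delta\zeta-\Delta z)\le\tfrac12\kappa\beta|\Delta\zeta|^2.$$

Since $\sigma^2\ge\kappa\beta$ and $\sigma\ge\beta$, the map $\zeta\mapsto v(\zeta)$ is 3-Lipschitz.

Start from $z=u=0$ and $v=0$. In each outer step, run (4.1) from the current $v$ until (4.2) guarantees a reduction by the factor $\eta=\alpha^3/576$. This takes $O(\kappa\ln(2+\beta)/(1+\beta))$ iterations. Use the state part of the resulting input as $z^+$ in (4.4).

Let $W=|v-v(z^*)|$ at the start of an outer step. As $\zeta$ is a convex combination of $z$ and $u$, we have $|\zeta-z^*|\le V$. The error $\delta$ left by the inner loop therefore satisfies

$$\delta\le\eta(W+3V),\qquad W^+\le3V+\delta.$$

The function $\big[\frac2\mu(\varphi-\varphi(z^*))\big]^{1/2}$ is $1/\alpha$-Lipschitz, and so is $u^+$ as a function of $z^+$. Hence

$$V^+\le(1-\alpha/2)V+2\delta/\alpha.$$

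For $G=V+\alpha W/24$, we obtain $\delta\le24\eta G/\alpha$ and

$$G^+\le\Big(1-\frac{3\alpha}8\Big)V+\frac{3\delta}\alpha\le\Big(1-\frac\alpha4\Big)G.$$

Finally, $v(z^*)=(z^*,(\beta z^*-p^*)/\sigma)$, so initially $G=O(\alpha^{-1})\|(z^*,p^*)\|$. The estimate $(\hat z,\hat p)=(\xi,\beta\xi-\sigma s)$ has error $O(W/\alpha)=O(G/\alpha^2)$. Thus $O(\alpha^{-1}\ln((2+\beta)/\epsilon))$ outer steps suffice. Multiplying by the length of the inner loop gives (3.2). ∎

*Example 1:* Target coordination evaluates $\nabla F$ in one parallel iteration, and $2I\preceq\nabla^2F\preceq2\kappa I$. The multiplier method evaluates the gradient of the negative dual function, whose Hessian lies between $(2/\kappa)I$ and $2I$. By (4.4), these methods approximate $z^*$ and $p^*$, respectively, with relative error at most

$$\sqrt{\kappa+1}\,(1-\kappa^{-1/2})^{N/2}.$$

For $\kappa=10^4$ and relative error $10^{-6}$, each needs fewer than 3,700 iterations. By Theorem 1b), for $M\ge3$ every coordinator using linear incentives needs more than 34,500 in the worst case. This is so whether it is asked for $z^*$ or for $p^*$.

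## V. Discussion

Linear incentives represent the optimum of a convex problem, as shown in [2]. On $\mathcal C(\kappa,M)$ with $M\ge3$ and large $\kappa$, however, finding it takes about $(\kappa/4)\ln(1/\epsilon)$ iterations in the worst case. By Theorem 2, convex nonlinear incentives recover the order $\sqrt\kappa$ only when their curvature is within logarithmic factors of $\kappa$.

The assumption $M\ge3$ is necessary. For $M=2$, the high level solves

$$\min_z\max_p\ f_2(z)-p^Tz-f_1^*(-p),$$

where $f_1^*$ is the convex conjugate, and one iteration supplies both gradients. For bilinearly coupled strongly convex–concave problems, the method of [15] needs $O(\max\{\sqrt{L_x/\mu_x},\sqrt{L_y/\mu_y},L_{xy}/\sqrt{\mu_x\mu_y}\})$ iterations per digit of accuracy. Here all three quantities equal $\sqrt\kappa$. The obstruction is thus an interior subproblem, which has a state at one end and a price at the other.

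Sequential processing does not remove the obstruction. In Lemma 4 only three subproblems carry information, so one sequential pass can be simulated by three iterations. The worst-case relative error after $N$ passes is therefore at least $\rho^{3N}$.

For deterministic coordinators that receive only values and first derivatives, (3.1) already holds for quadratic costs. In Lemma 4, take $\Phi(t)=t^2/2$, $\gamma=1$, and $\chi=1$. Choose $U_t$ orthogonal to the first $t$ queries, and choose the sites beyond $N$ orthogonal to all queries and to the output. At query $t$, every link $\ell_i$ with $i\ge t$ then has zero value and gradient, which replaces Lemma 3.

Our hard problems depend on $N$, their dimension grows with $N$, and no uniform bound is imposed on their third derivatives. The results do not exclude faster methods in a fixed small dimension, or the local superlinear convergence of Newton's method on a fixed problem. The exact rate for $\beta>0$ remains open.
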